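# Dimension-Explicit Bounds for Non-Parametric Regression: Optimal Constants and the Price of the Perturbation Trick

Claude

*Autonomous unpublished manuscript*

## Abstract

The DUPA algorithm of Maran and Restelli estimates a smooth function of $d$ variables, and its derivatives, at the optimal uniform rate. It perturbs its queries with a de la Vallée Poussin kernel, and its guarantee contains the $L^1$ norm $\Lambda_d$ of that kernel. We ask how large this factor must be, and how much of it is inherent to regression. We first determine the least $L^1$ norm of a kernel that reproduces an $\ell_q$ ball of frequencies with oversampling $\lambda$ per coordinate. It is $\exp(\Theta(d/\lambda^\gamma))$, where $\gamma=\max\{1,2q/(q+2)\}$. As a consequence, the error constant of DUPA is exponential in $d$. We then prove that the minimax constant is polynomial. For smoothness $\nu$ it equals $(1+d/\lceil\nu\rceil)^\kappa$, up to a factor $C^{\lceil\nu\rceil}$ with $C$ absolute, and we find $\kappa$ for every smoothness, derivative and $\ell_p$ Hölder metric. One estimator on Fourier features attains all these bounds at once.

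## 1 Introduction and Motivation

From $n$ noisy evaluations, the derivative $D^\alpha f$ of a $\nu$-smooth function can be estimated uniformly at rate $(\log n/n)^{(\nu-|\alpha|)/(2\nu+d)}$ (Stone, 1982). Maran and Restelli (2024) reach this rate by linear regression on Fourier features. The obstacle is that least squares amplifies misspecification. Their algorithm, DUPA, removes it with the *perturbation trick*: random signed perturbations of the queries produce unbiased samples of $V*f$, where $V$ is a de la Vallée Poussin kernel. The price is $\Lambda_d=\|V\|_{L^1}$, which their analysis treats as a dimension-dependent constant.

In this problem such a constant matters. A factor $F$ in the error costs a factor of about $F^{2+d/\nu}$ in the sample size. An exponential $F$ therefore costs $e^{\Omega(d^2)}$, much more than the usual curse of dimensionality. This leads to our question:

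> *How does the price of the perturbation trick grow with the dimension, and how much of it must every estimator pay?*

### 1.1 Contributions and paper structure

1. **The price of the trick.** We find the trade-off between the $L^1$ norm of a reproducing kernel and its number of frequencies, up to absolute constants in the exponent. A dimension-free norm requires oversampling of order $d$ for total degree and of order $\sqrt d$ for coordinate degree.
2. **An exponential loss for DUPA.** Its worst-case bias, and not only its analysis, contains a factor $e^{\Omega(d)}$.
3. **The minimax constant.** We prove matching finite-sample bounds that are explicit in the dimension, smoothness, noise level and confidence.
4. **A plug-in estimator attaining it.** The estimator uses total-degree Fourier features and a kernel whose $L^1$ norm is bounded independently of $d$.

**Paper structure.** Section 2 fixes the setting, and Section 3 studies reproducing kernels. Section 4 presents the estimator and Section 5 the matching lower bound. Section 6 discusses earlier work. Full proofs are in the appendices.

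## 2 Preliminaries

The letters $c,C$ denote positive **absolute** constants, which may change between occurrences. Target functions are defined on $\mathbb R^d$ and are 2-periodic in each variable.

**Assumption 1** *(Passive design).* The learner chooses $x_1,\dots,x_n\in[-1,1]^d$ in advance, possibly at random, and observes $y_t=f(x_t)+\zeta_t$. Given the queries, the $\zeta_t$ are independent, centered and $\sigma$-sub-Gaussian, with laws depending only on $t$ and $x_t$.

For $\nu>0$, set
$$m=\lceil\nu\rceil,\qquad \nu_*=m-1,\qquad s=\nu-\nu_*,\qquad \bar d=1+d/m .$$
For $p\in[1,\infty]$, define
$$\|f\|_{\nu,p}=\max\left\{\max_{|\beta|\le\nu_*}\|D^\beta f\|_{L^\infty},\ \max_{|\beta|=\nu_*}\sup_{x\ne y}\frac{|D^\beta f(x)-D^\beta f(y)|}{\|x-y\|_p^s}\right\}.$$
Maran and Restelli define their norm with $p=\infty$. For integer $\nu$ they also describe it as the maximum of all partial derivatives up to order $\nu$, which is the case $p=1$. The two can differ by a factor $d$, so we treat every $p$.

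**Assumption 2** *(Smoothness).* $\|f\|_{\nu,p}\le\psi_0$, with $\nu$ and $\psi_0$ known.

The dimension will enter through the following exponent.

| Smoothness | Derivative | $\kappa$ |
|---|---|---|
| $0<\nu\le1$ | $\alpha=0$ | $\nu/p$ |
| $1<\nu\le2$ | $\alpha=0$ | $1$ |
| $1<\nu\le2$ | $\lvert\alpha\rvert=1$ | $(\nu-1)/\max\{p,\nu\}$ |
| $\nu>2$ | $\lvert\alpha\rvert\le\nu_*$ | $(\nu_*-\lvert\alpha\rvert)/2+s/\max\{p,2\}$ |

**Fourier series and kernels.** Norms and convolutions of periodic functions use the uniform probability measure on $[-1,1]^d$. For $K\in L^1(\mathbb R^d)$, write $\widehat K(\xi)=\int K(x)e^{-i\pi\xi\cdot x}dx$. The *spectrum* is the support of the Fourier transform. If it is compact, $K$ acts on periodic functions as convolution with the trigonometric polynomial
$$K^\circ(x)=\sum_{k\in\mathbb Z^d}\widehat K(k)e^{i\pi k\cdot x},\qquad \|K^\circ\|_{L^1}\le\int|K|.$$

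Let $\mathcal B_q(M)=\{\xi:\|\xi\|_q\le d^{1/q}M\}$. These sets decrease with $q\in[1,\infty]$. The case $q=1$ is total degree $dM$, and $q=\infty$ is coordinate degree $M$. For $M\ge1$, comparison with a cube and with the volume of an $\ell_1$ ball gives
$$M^d\le|\mathcal B_q(M)\cap\mathbb Z^d|\le(9M)^d. \tag{1}$$

## 3 Reproducing Kernels in High Dimension

Let $\Lambda(d,q,M,\lambda)$ be the infimum of $\|V\|_{L^1}$ over trigonometric polynomials $V$ such that:

- the coefficients of $V$ equal one on $\mathcal B_q(M)\cap\mathbb Z^d$;
- at most $(\lambda M)^d$ coefficients are nonzero.

The additional frequencies may lie anywhere. Thus $\Lambda$ is the best price of the perturbation trick with oversampling $\lambda$ per coordinate.

**Theorem 1.** *Let $M\ge2$, $\lambda\ge1$ and $\gamma=\max\{1,2q/(q+2)\}$, with $\gamma=2$ for $q=\infty$. Put $b=\lceil(6\lambda)^\gamma\rceil$. Then*
$$\Lambda\ge3^{d/(4b)}\quad\text{if }b\le d,\qquad\qquad \Lambda\le e^{Cd/\lambda^\gamma}\quad\text{if }\lambda\ge36 .$$
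*In particular, $\log\Lambda\asymp d/\lambda^\gamma$ for $36\le\lambda\le d^{1/\gamma}/6$, with absolute constants.*

**Proof sketch.** Group the coordinates into blocks of size about $b$, and multiply one radial band-limited function per block. This gives a polynomial whose peak is too small in volume for a kernel with $(\lambda M)^d$ frequencies to concentrate on it. The kernel must then recover the peak from exponentially small values. For the upper bound, we expand the identity around a positive kernel and make each correction band-limited.

### 3.1 Consequences for misspecified regression

The same barrier applies to any learner that knows only that the target is close to the span of the features.

**Proposition 2.** *In the setting of Theorem 1, let $b\le d$ and $\varepsilon=2^{-d/(4b)}$. Consider any randomized, adaptive learner making at most $(\lambda M)^d$ noiseless queries. There is a continuous $f$, uniformly $\varepsilon$-close to a polynomial with frequencies in $\mathcal B_q(M)$, on which its uniform error is at least $1-\varepsilon$ with probability at least $1/3$.*

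For DUPA, the loss already occurs on smooth targets.

**Corollary 3.** *Let the real kernel $V$ have total degree at most $N$ and reproduce total degree $N/2$, where $N\ge4d$ and $d\ge108$. For all $\nu$ and $p$,*
$$\|V\|_{L^1}\ge3^{d/432},\qquad \sup_{\|f\|_{\nu,p}\le1}\|f-V*f\|_{L^\infty}\ge\frac{3^{d/432}-2}{4d\,(2\pi mN)^\nu}.$$

The output of DUPA has expectation $V*f$, so the second bound also applies to its expected error. For fixed $\nu$ and large $d$, reaching a small error $\varepsilon$ therefore takes at least $(N/d)^d\ge e^{cd^2/\nu}\varepsilon^{-d/\nu}$ coefficients. The estimator below uses $e^{O_\nu(d\log d)}\varepsilon^{-d/\nu}$.

## 4 The Algorithm: Design and Bounds

Proposition 2 suggests that we should not compete with the best polynomial approximation. We instead design a kernel directly for the smoothness class.

**Theorem 4.** *For $h\in(0,1]$ there is a real even kernel $K$, depending only on $d,m,h$, with the following properties for all $|\alpha|\le\nu_*$.*

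*(i) Its spectrum lies in $\{\|\xi\|_1\le Cd/h\}$, $\int|K|\le C^m$, and $|\xi^\alpha\widehat K(\xi)|\le C^mh^{-|\alpha|}$.*

*(ii) For every $p$ and $f$,*
$$\|D^\alpha(f-K*f)\|_{L^\infty}\le C^m\,\bar d^{\,\kappa}h^{\nu-|\alpha|}\|f\|_{\nu,p}.$$

By (i), the perturbation trick can simulate this kernel at a dimension-free price. Uniform queries are also enough.

> **Algorithm 1: Filtered Fourier regression**
>
> **Input:** $n,m,h$.
> 1. Take $K$ from Theorem 4, and let $N=Cd/h$ bound its total degree.
> 2. Query $n$ independent uniform points $x_t$.
> 3. For $\|k\|_1\le N$, compute $\widehat\theta_k=\widehat K(k)\,\frac1n\sum_t y_te^{-i\pi k\cdot x_t}$.
> 4. Return $\widehat f_n(x)=\sum_k\widehat\theta_ke^{i\pi k\cdot x}$ and its derivatives.

Throughout, let $\delta\in(0,1/8]$, assume $\bar n:=n\psi_0^2/\sigma^2\ge1$, and put
$$h_n=\left(\frac{\log(\bar n/\delta)}{\bar n}\right)^{1/(2\nu+d)}.$$

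**Theorem 5.** *There is an absolute constant $C_0$ such that the following holds under Assumptions 1 and 2. Suppose $\sigma\ge e^{-d}\psi_0$ and $h=C_0h_n\le1$. Algorithm 1 stores at most $(C/h_n)^d$ coefficients. With probability at least $1-\delta$, simultaneously for all $|\alpha|\le\nu_*$,*
$$\|D^\alpha\widehat f_n-D^\alpha f\|_{L^\infty}\le C^m\,\bar d^{\,\kappa}\,\psi_0\,h_n^{\nu-|\alpha|}.$$

**Proof sketch.** The kernel combines two smoothers. An extrapolation of positive product kernels exchanges each pair of derivatives for a factor $\bar dh^2$. A positive non-product kernel handles the remaining smoothness. Its displacement in $\ell_\infty$ is bounded in mean square independently of $d$, which avoids a logarithmic loss when $p=\infty$. Factors $C^d$ in the variance are removed by multiplying $h$ by an absolute constant.

## 5 Lower bound

Let $w=\bar d$ if $\nu\le2$, and $w=\sqrt{\bar d}$ if $\nu>2$.

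**Theorem 6.** *Suppose $h_n\le c/w$ and the noise is $\mathcal N(0,\sigma^2)$. For every $|\alpha|\le\nu_*$, every passive design and every estimator $\widehat g$, there is $f$ with $\|f\|_{\nu,p}\le\psi_0$ such that*
$$\|\widehat g-D^\alpha f\|_{L^\infty}\ge C^{-m}\,\bar d^{\,\kappa}\,\psi_0\,h_n^{\nu-|\alpha|}$$
*with probability greater than $\delta$.*

The derivatives of the usual mollifier grow faster than exponentially in their order, so it does not give this bound. For $\nu>2$ we use a product of binomial tail probabilities, one for each dyadic scale. Each new factor reduces the volume of the bump, while changing its values so little that the derivatives are barely affected.

Theorems 5 and 6 identify the minimax constant up to $C^m$. For the norm of Maran and Restelli and $\alpha=0$, it grows with $d$ as
$$1,\quad d,\quad d,\quad d^{3/2},\quad d^2,\ \dots\qquad\text{for }\nu\in(0,1],\ (1,2],\ (2,3],\ (3,4],\ (4,5],\ \dots$$
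In the same norm, the derivatives of top order $\nu_*$ have a dimension-free constant.

## 6 Related works

**Parametric approaches.** The perturbation trick comes from Maran et al. (2024). Lattimore et al. (2020) show that misspecification can be amplified for worst-case features. Maran and Szepesvári (2025) relate the amplification of least squares to Lebesgue constants. Section 3 instead fixes the Fourier features and optimizes over all kernels.

**Multivariate de la Vallée Poussin kernels.** For coordinate degree, the kernels used by Pfister and Bresler (2019) give bounds of the form $e^{O(d/\lambda)}$. Jahn et al. (2023) obtain a dimension-free norm with oversampling of order $d$. Theorem 1 lowers this to $\sqrt d$ and proves that order optimal. The shape $d/\lambda^2$ also appears in the classical Ehlich–Zeller bound for polynomials on tensor grids. Our upper bound for $q\le2$ is the standard volume-ratio construction (Rudin, 1962, §2.6). Radial test functions of exponential type are familiar from Beurling's sampling theory. We are not aware of earlier matching lower bounds, or of the exponent $2q/(q+2)$ in this problem.

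**Non-parametric approaches.** Exact asymptotic sup-norm constants go back to Korostelev (1993) and Donoho (1994). Bertin (2004) treats several variables with smoothness at most one. Paquier et al. (2026) give non-asymptotic bounds for local polynomial estimators. To our knowledge, the growth of the minimax constant with $d$ had not been determined for $\nu>1$.

**Noiseless recovery.** The closest result to Theorems 5 and 6 is due to Krieg (2019). For $p=1$, $\alpha=0$ and even integer $\nu$, he shows that uniform recovery on the cube takes $(\Theta_\nu(\sqrt d\,\varepsilon^{-1/\nu}))^d$ exact values. His bounds leave a gap for odd $\nu\ge3$. The principle that two derivatives cost one factor $d$ is his. Our results cover noise, derivatives, all real $\nu$ and all $p$, and they track the dependence on $\nu$.

**Tools.** Squaring a band-limited function to obtain a Jackson kernel is classical (Newman and Shapiro, 1964). Localization through the wave equation follows Cheeger et al. (1982). We also use Richardson extrapolation, Landau's inequality and Riesz products.

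## 7 Conclusions

With bounded oversampling, exact reproduction of low-degree polynomials has a price exponential in the dimension. Smooth regression does not require paying it. The optimal constant is a power of $1+d/\lceil\nu\rceil$, and one parametric estimator attains it for all derivatives.

### 7.1 Future works

Our statistical results concern periodic targets and passive designs, and leave a factor $C^{\lceil\nu\rceil}$ undetermined. It remains open whether the asymptotic minimax constant, divided by $d^\kappa$, converges as $d\to\infty$ in general. Another question is the analogue of Theorem 1 for arbitrary convex sets of frequencies.

## References

- K. Bertin (2004). Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes. *Bernoulli*.
- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities*.
- J. Cheeger, M. Gromov, M. Taylor (1982). Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Differential Geom.*
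- D. Donoho (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields*.
- T. Jahn, T. Ullrich, F. Voigtlaender (2023). Sampling numbers of smoothness classes via $\ell^1$-minimization. arXiv:2212.00445.
- A. Korostelev (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.*
- D. Krieg (2019). Uniform recovery of high-dimensional $C^r$-functions. arXiv:1805.06220.
- T. Lattimore, C. Szepesvári, G. Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- D. Maran, A. M. Metelli, M. Papini, M. Restelli (2024). Projection by convolution. *COLT*.
- D. Maran, M. Restelli (2024). Finite sample bounds for non-parametric regression. arXiv:2412.14744.
- D. Maran, C. Szepesvári (2025). Beyond least squares: uniform approximation and the hidden cost of misspecification. *NeurIPS*; arXiv:2612.22499.
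- D. J. Newman, H. S. Shapiro (1964). Jackson's theorem in higher dimensions. In *On Approximation Theory*.
- T. Paquier, A. B. Tsybakov, F. Portier, M. M. Kalan (2026). Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives. arXiv:2609.18678.
- L. Pfister, Y. Bresler (2019). Bounding multivariate trigonometric polynomials. arXiv:1802.09588.
- W. Rudin (1962). *Fourier Analysis on Groups*.
- C. J. Stone (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*
- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*.

## A Notation

Below, $\|g\|$ is the supremum norm, $j=|\alpha|$, $\Gamma=\log(\bar n/\delta)$ and $\operatorname{sinc}t=\sin t/t$. The facts F1–F5 are stated in Appendix E.

Let $J$ be the probability density on $\mathbb R$ proportional to $\operatorname{sinc}^4(\pi\,\cdot/4)*\mathbf 1_{[-2,2]}$. It is even, has spectrum in $[-1,1]$, and satisfies $J(x)\asymp(1+|x|)^{-4}$. Write $J_h=h^{-1}J(\cdot/h)$. For convolution in coordinate $i$, Taylor's formula gives
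$$\|g-J_h*_ig\|\le Ch^2\|\partial_i^2g\|, \tag{2}$$
and the same holds in $L^1$.

## B Proofs of Section 3

### Proof of Theorem 1

**(Part 1: A polynomial with a small peak.)** Since $\mathcal B_2(M)\subset\mathcal B_q(M)$ for $q\le2$, we may assume $q\ge2$ for the lower bound. Then $1/\gamma=1/2+1/q$.

Split the coordinates into $\lfloor d/b\rfloor$ blocks $I$, with sizes between $b$ and $2b$. Set $Q=Mb^{1/q}/2$ and
$$P(x)=\prod_I\operatorname{sinc}(\pi Q\|x_I\|_2).$$
Since $\operatorname{sinc}u=\int_0^1\cos(tu)\,dt$, F2 shows that $\|\xi_I\|_q\le\|\xi_I\|_2\le Q$ on the spectrum of $P$. This spectrum is therefore contained in $\mathcal B_q(M/2)$.

The function $\Omega(x)=\prod_i\operatorname{sinc}^2(\pi x_i/2)$ has spectrum in $[-1,1]^d$. It satisfies $\Omega(0)=1$ and $\sum_{z\in\mathbb Z^d}\Omega(x+2z)=1$. Hence
$$T(x)=\sum_{z\in\mathbb Z^d}(P\Omega)(x+2z)$$
is a trigonometric polynomial with frequencies in $\mathcal B_q(M)$, and $T(0)=1$.

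Put $a=4b$. Jensen's inequality gives $\|T\|_{L^a}^a\le2^{-d}\int_{\mathbb R^d}|P|^a$. In a block of size $b'$, set $y=\pi Qx_I/\sqrt3$. The bound $\operatorname{sinc}^2t\le(1+t^2/3)^{-1}$ and the AM–GM inequality give
$$|\operatorname{sinc}(\pi Q\|x_I\|_2)|^a\le(1+\|y\|_2^2)^{-b'}\le\prod_{i\in I}(1+b'y_i^2)^{-1}.$$
Each factor integrates in $x_i$ to $\sqrt3/(Q\sqrt{b'})$. Therefore
$$\|T\|_{L^a}^a\le\left(\frac{\sqrt3}{Mb^{1/\gamma}}\right)^d\le(3\lambda M)^{-d}. \tag{3}$$

**(Part 2: Lower bound.)** Every coefficient of an admissible $V$ is at most $\|V\|_{L^1}$ in modulus, so $\|V\|\le(\lambda M)^d\|V\|_{L^1}$. By Hölder's inequality and (3),
$$1=V*T(0)\le\|V\|_{L^1}^{1-1/a}\|V\|^{1/a}\|T\|_{L^a}\le3^{-d/a}\|V\|_{L^1}.$$

**(Part 3: Upper bound for $q\le2$.)** For a symmetric convex body $\mathcal K\subset\mathbb R^k$ and $t\ge1$, define
$$\widehat W=\frac{\mathbf 1_{(t+1)\mathcal K}*\mathbf 1_{t\mathcal K}}{\operatorname{vol}(t\mathcal K)}. \tag{4}$$
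This equals one on $\mathcal K$ and vanishes outside $(2t+1)\mathcal K$. Cauchy–Schwarz and Plancherel give $\int|W|\le(1+1/t)^{k/2}$. Take $\mathcal K=\mathcal B_q(M)$ and $t=\lambda/36$. By (1), $W^\circ$ is admissible, and its norm is at most $e^{18d/\lambda}$.

**(Part 4: Upper bound for $q>2$.)** Let $t=\lambda/36$ and $h=1/(tM)$. For $S\subset\{1,\dots,d\}$, let $W_S$ be the kernel (4) with parameter one for the $\ell_q$ ball of radius $d^{1/q}M$ in $\mathbb R^S$. With $\widehat W_\emptyset=1$, define
$$\widehat V(\xi)=\sum_S\widehat W_S(\xi_S)\prod_{i\in S}\bigl(1-\widehat J(h\xi_i)\bigr)\prod_{i\notin S}\widehat J(h\xi_i).$$
This equals one on $\mathcal B_q(M)$ and vanishes outside $\mathcal B_q((t+3)M)$. By (1), $V^\circ$ is admissible.

Let $|S|=k\ge1$. By (2), the corresponding term has $L^1$ norm at most $(Ch^2)^k\int|\prod_{i\in S}\partial_i^2W_S|$. Apply Cauchy's formula on the polydisc of radius $\rho=(k/d)^{1/q}/M$. If $\|y\|_\infty\le\rho$, then on the spectrum of $W_S$,
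$$|\xi\cdot y|\le3d^{1/q}Mk^{1-1/q}\rho=3k.$$
By F1, the integral is thus at most $(2/\rho^2)^ke^{3\pi k}2^{k/2}$.

Now use $\binom dk\le(ed/k)^k$ and $1+2/q=2/\gamma\ge1$. With $u=Cd/t^\gamma$,
$$\int|V|\le1+\sum_{k\ge1}(u/k)^{2k/\gamma}\le\Big(\sum_{k\ge0}\frac{u^k}{k!}\Big)^{2/\gamma}\le e^{2u}.\qquad\blacksquare$$

### Proof of Proposition 2

Let $g=\operatorname{sign}(T)(|T|-\varepsilon)_+$. Then $\|g-T\|\le\varepsilon$ and $g(0)=1-\varepsilon$. By (3) and Markov's inequality, $\{g\ne0\}$ has measure at most $(2/3)^d(\lambda M)^{-d}$.

Take $f=\pm g(\cdot-Z)$, with a uniform sign and a uniform shift $Z$, and compare with the run of the learner on the zero function. With probability at least $1-(2/3)^d$, every query of that run misses $\{f\neq0\}$. On this event the output is independent of the sign, so its error at $Z$ is at least $1-\varepsilon$ with conditional probability at least $1/2$. Since $d\ge6$, the total probability exceeds $1/3$. Some fixed sign and shift then give the claim. $\blacksquare$

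### Proof of Corollary 3

For the first bound, apply Theorem 1 with $q=1$, $M=N/(2d)$ and $\lambda=18$.

Let $g=\operatorname{sign}V(-\cdot)$, so that $\|V*g\|=V*g(0)=\|V\|_{L^1}$. Let $f$ be $g$ convolved $m$ times with the uniform law on $[-\tau,\tau]^d$, where $\tau=1/(2\pi mN)$. By F1, $V*g\ge\|V\|_{L^1}/2$ on $[-m\tau,m\tau]^d$. Thus
$$V*f(0)-f(0)\ge\|V\|_{L^1}/2-1.$$
Each convolution absorbs one derivative, so $\|D^\beta f\|\le\tau^{-|\beta|}$ for $|\beta|\le m$, in the weak sense at order $m$. Consequently $\|f\|_{\nu,p}\le2d\tau^{-\nu}$. Normalizing $f$ proves the second bound. $\blacksquare$

## C Proofs of Section 4

### Proof of Theorem 4

We identify kernels with their convolution operators. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\widehat v=\chi$ and $v_h=h^{-1}v(\cdot/h)$.

**(Part 1: A positive kernel with small $\ell_\infty$ displacement.)** Let $\Theta(x)=\prod_i\sqrt{3/2}\,(1-|x_i|)_+$. Then $\int\Theta^2=1$ and $\int(\partial_i\Theta)^2=3$. Define
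$$\widehat\varphi(\xi)=\chi(\|\xi\|_2/\sqrt d)\,\widehat\Theta(\xi).$$
Under the probability density proportional to $|\widehat\Theta|^2$, the mean of $\|\xi\|_2^2$ is $3d/\pi^2<d/3$. Markov's inequality gives $\int\varphi^2\ge2/3$.

We can write $\varphi=\int v(t)\Theta_t\,dt$, where $\widehat\Theta_t(\xi)=\cos(\pi t\|\xi\|_2/\sqrt d)\widehat\Theta(\xi)$. Each $\Theta_t$ has $L^2$ norm at most one. By F2 it is supported in $\{\|x\|_\infty\le1+|t|\}$. Minkowski's inequality gives
$$\Big(\int\|x\|_\infty^2\varphi(x)^2dx\Big)^{1/2}\le\int|v(t)|(1+|t|)\,dt\le C.$$

The probability density $A_0=\varphi^2/\int\varphi^2$ is even in each coordinate. Its spectrum lies in $\{\|\xi\|_2\le4\sqrt d\}\subset\{\|\xi\|_1\le4d\}$. Cauchy–Schwarz gives $\int|\partial_iA_0|\le C$, so $|\xi_i\widehat A_0(\xi)|\le C$.

Let $A$ be the law of $\eta=h(Z_1+\dots+Z_m)$, with independent $Z_l\sim A_0$. Then
$$\rho:=(\mathbb E\|\eta\|_\infty^2)^{1/2}\le Cmh,\qquad|\xi^\alpha\widehat A(\xi)|\le(C/h)^j. \tag{5}$$

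**(Part 2: Extrapolation.)** Since $|v|\le CJ$, there is an absolute $t_0\in(0,1)$ such that $(1-t)v+tJ\ge0$ for $t\in[t_0,1]$. Define
$$Q_t=((1-t)v_h+tJ_h)^{\otimes d},\qquad P_t=((1-t)\delta_0+tJ_h)^{\otimes d}.$$
These are probability measures for $t\in[t_0,1]$ and $t\in[0,1]$, respectively.

Let $t_l=t_0+(1-t_0)l/m$ for $0\le l\le m$, and let $\omega_l$ be the Lagrange weights that extrapolate from these nodes to zero. They satisfy
$$|\omega_l|\le\frac{(m/(1-t_0))^m}{l!(m-l)!},\qquad\text{so}\qquad\sum_l|\omega_l|\le C^m.$$
Put $B=\sum_l\omega_lQ_{t_l}$. We claim that, for $0\le k\le m$,
$$\|(I-B)g\|\le C^m(\bar dh^2)^kG,\qquad G:=\max_{|\beta|=2k}\|D^\beta g\|. \tag{6}$$

The case $k=0$ is immediate, so let $k\ge1$. The function $\theta(\xi)=(1-\chi(2\xi))/\xi^2$ is the transform of an integrable function, because $\theta,\theta'\in L^2$. Moreover, $1-\chi=(1-\chi)(\xi^2\theta)^k$. It follows that $\|g-v_h*_ig\|\le(Ch^2)^kG$. Replacing one coordinate at a time gives
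$$\|(Q_{t_l}-P_{t_l})g\|\le d(Ch^2)^kG.$$

Fix $x$ and let $u(t)=P_tg(x)$, so that $u(0)=g(x)$. Differentiating the product and applying (2) in $k$ distinct coordinates gives
$$\frac{|u^{(k)}(t)|}{k!}\le\binom dk(Ch^2)^kG\qquad(0\le t\le1).$$
The weights reproduce the Taylor polynomial of $u$ of degree $k-1$ at zero. Hence $|\sum_l\omega_lu(t_l)-u(0)|$ is at most $C^m$ times this bound. Both $d$ and $\binom dk$ are at most $e^m\bar d^{\,k}$, which proves (6).

**(Part 3: The kernel.)** Define $K$ by
$$I-K=(I-A)^2(I-B),\qquad\text{that is,}\qquad K=B+(2A-A^2)(I-B).$$
The spectrum of $B$ lies in $[-2/h,2/h]^d$. Together with Part 1, this proves (i).

For (ii), assume $\|f\|_{\nu,p}\le1$ and write $\nu_*-j=2k+\iota$ with $\iota\in\{0,1\}$. By (6),
$$\|D^\alpha(I-K)f\|\le C^m(\bar dh^2)^kE_\iota,\qquad E_\iota:=\max_{|\beta|=\nu_*-\iota}\|(I-A)^2D^\beta f\|. \tag{7}$$

**(Part 4: The remaining smoothness.)** Suppose each $\partial_ig$ is $a$-Hölder along the $i$-th axis with constant $H$, where $0<a\le1$. Then, for every $R>0$,
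$$\|(I-A)g\|\le dH\rho^{1+a}, \tag{8}$$
$$\|\partial_ig\|\le2\|g\|/R+HR^a. \tag{9}$$
To prove (8), condition on $(|\eta_i|)_i$. The signs are then independent and uniform, and averaging over the $i$-th sign changes $g$ by at most $H|\eta_i|^{1+a}$. Telescope over $i$ and take expectations. Inequality (9) is Landau's, and follows by comparing $\partial_ig$ with a difference quotient of step $R$.

The Hölder condition also gives directly
$$\|(I-A)D^\beta f\|\le(d^{1/p}\rho)^s\qquad(|\beta|=\nu_*). \tag{10}$$

*Case $\nu\le1$.* By (10), $E_0\le2(d^{1/p}\rho)^\nu$.

*Case $1<\nu\le2$.* By (8), $E_1\le2d\rho^\nu$. Apply (9) to $(I-A)^2f$ with $H=4$ and $R=d^{1/\nu}\rho$. This gives $E_0\le8R^s$. Combined with (10), it yields $E_0\le8(d^{1/\max\{p,\nu\}}\rho)^s$.

*Case $\nu>2$.* Set $R=\sqrt d\,\rho$. Let $g$ be any derivative of $f$ of order $\nu_*-2$, and let $\Delta_i$ be the forward difference of step $R$ in coordinate $i$. The function $\tilde g=R^{-2}\Delta_i\Delta_lg$ is an average of translates of $\partial_i\partial_lg$ by vectors of $\ell_1$ norm at most $2R$. All second derivatives of $g$ are $s$-Hölder with constant one, so
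$$\|\tilde g-\partial_i\partial_lg\|\le2R^s,\qquad\max_{i'}\|\partial_{i'}^2\tilde g\|\le2R^{s-2}.$$
Applying (8) to $\tilde g$ gives $\|(I-A)\partial_i\partial_lg\|\le6R^s$. Together with (10),
$$\max_{|\beta|=\nu_*}\|(I-A)D^\beta f\|\le E_*:=6(d^{1/\max\{p,2\}}\rho)^s.$$
Thus $E_0\le2E_*$. For $u=(I-A)^2g$, inequality (8) gives $\|u\|\le R^2E_*$, and we also have $\|\partial_i^2u\|\le2E_*$. By (9), $E_1\le4RE_*$.

In each case, insert these bounds into (7) and use $d\le m\bar d$ and $\rho\le Cmh$. This gives the exponent $\kappa$ of Section 2. $\blacksquare$

### Proof of Theorem 5

We have $\widehat f_n=\frac1n\sum_ty_tK^\circ(\cdot-x_t)$ and $\mathbb E\widehat f_n=K*f$, so Theorem 4 bounds the bias. By (1), the number of frequencies is $N_d\le(C/h)^d$.

Let $H=C^mh^{-j}$ bound the coefficients of $D^\alpha K^\circ$. Then
$$\|D^\alpha K^\circ\|_{L^2}^2\le H^2N_d,\qquad\|D^\alpha K^\circ\|\le HN_d.$$
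With $\bar\sigma=\sigma+\psi_0$, we have $\mathbb E[|y_t|^a\mid x_t]\le a!(C\bar\sigma)^a$ for integers $a\ge2$. By F3, at any fixed $x$, with probability at least $1-2e^{-\ell}$,
$$|D^\alpha(\widehat f_n-K*f)(x)|\le C\bar\sigma H\left(\sqrt{N_d\ell/n}+N_d\ell/n\right). \tag{11}$$

By F1, the supremum of a polynomial of total degree $N$ is at most twice its maximum on an $\ell_\infty$ net of radius $1/(2\pi N)$. There is such a net with $(CN)^d$ points, and there are at most $2^{d+m}$ multi-indices. Since $\log(1/h)\le\Gamma$, a union bound at level $\delta$ requires only $\ell\le C^dm\Gamma$.

By the definition of $h_n$,
$$\frac{N_d\ell}n\le m\Big(\frac C{C_0}\Big)^d\frac{\psi_0^2h_n^{2\nu}}{\sigma^2}\le m\Big(\frac{\psi_0h_n^\nu}{\bar\sigma}\Big)^2.$$
The last step holds for a large absolute $C_0$, because $\bar\sigma\le2e^d\sigma$. As $\psi_0h_n^\nu/\bar\sigma\le1$, the right side of (11) is at most $CmH\psi_0h_n^\nu\le C^m\psi_0h_n^{\nu-j}$. $\blacksquare$

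## D Proofs of Section 5

**Lemma 7.** *For $h\le c/w$ and $|\alpha|\le\nu_*$, there is a periodic $F$ with*
$$\|F\|_{\nu,p}\le1,\qquad\|F\|_{L^2}^2\le C^{d+m}h^{2\nu+d},$$
*that has at least $c/(wh)$ translates whose $\alpha$-derivatives are pairwise at uniform distance at least $C^{-m}\bar d^{\,\kappa}h^{\nu-j}$.*

**Proof.** The norm $\|F\|_{\nu,p}$ is nondecreasing in $p$, and for $p>2$ it is at most $d^{s(1/2-1/p)}\|F\|_{\nu,2}$. Rescaling therefore reduces $p>2$ to $p=2$. The exception is $1<\nu\le2$, $j=0$, where we construct $F$ for $p=\infty$ directly.

**(Part 1: $\nu\le2$.)** Here $\bar d\asymp d$. We first define a bump on $\mathbb R^d$.

- If $\nu\le1$, take $(d^{1/p}h-\|x\|_p)_+^\nu$.
- If $\nu>1$ and $j=0$, take $dh^\nu\big(1-\frac1d\sum_ig(x_i/h)\big)_+^2$, where $g(t)=\sqrt{1+t^2}-1$. Since $|g'|,|g''|\le1$, each partial derivative is bounded by $2h^s$ and is $4h^{s-1}$-Lipschitz in $\ell_\infty$. Its $s$-Hölder constant is thus at most $4$.
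- If $\nu>1$ and $\alpha=e_i$, put $r=\max\{p,\nu\}\le2$ and $R=d^{1/r}h$. Take $R^\nu\Phi(x/R)$, where $\Phi=(1-\|x\|_r^r)_+^2$. Here
$$\partial_l\Phi=-2r\operatorname{sign}(x_l)\min\{|x_l|,1\}^{r-1}\,(1-\|x\|_r^r)_+.$$
This is a bounded $(r-1)$-Hölder factor times a bounded $\ell_r$-Lipschitz factor. As $s\le r-1$, its $s$-Hölder constant is at most $C$. Also $|\partial_i\Phi(e_i/2)|\ge1/2$.

Each bump has norm at most $C$, height at most $dh^\nu$, and an $\alpha$-derivative of size at least $cd^\kappa h^{\nu-j}$. Its support lies in $\{\|x\|_1\le2dh\}$, which has volume at most $(4eh)^d$. Periodize it, which at most doubles the norm, and normalize. There are $\lfloor1/(2dh)\rfloor$ translates along $e_1$ whose supports do not overlap. This proves the lemma for $\nu\le2$.

**(Part 2: A multiscale bump for $\nu>2$.)** It suffices to treat $p=2$. Choose integers $L\ge L_0$ with
$$2^{-L}\le h<2^{1-L},\qquad4^{L-L_0}\le\bar d<4^{L-L_0+1}.$$
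Then $M=2^{L_0}$ lies between $1/(wh)$ and $4/(wh)$, so $L_0\ge1$. Let $S$ be the support of $\alpha$, or $\{1\}$ if $\alpha=0$. Thus $|S|\le m$.

For $0\le l\le L$, let $X_l(x)$ be a sum of independent Bernoulli variables with parameters $\sin^2(2^{l-1}\pi x_i)$, $i\notin S$. The means satisfy $\mu_{l+1}(x)\le4\mu_l(x)$. Set
$$k_l=0\quad(l<L_0),\qquad k_{L_0+a}=2^{10}m(2\cdot4^a-3^a)\quad(a\ge0),$$
and define
$$G_l(x)=\mathbb P(X_l(x)\le k_l),\qquad\Psi=G_0G_1\cdots G_L.$$
Each $G_l$ is a trigonometric polynomial of degree at most $2^l$ in each variable. Also $0\le\Psi\le1$ and $\Psi(0)=1$.

The key estimate is that, for $l=L_0+a<L$,
$$G_l(1-G_{l+1})\le e^{-4m(a+1)}. \tag{12}$$
To see this, put $\Delta=2^7m3^a$, so that $k_{l+1}-4k_l=8\Delta$.

- If $\mu_l\ge k_l+\Delta$, then F4 gives $G_l\le\exp(-\Delta^2/(2(k_l+\Delta)))$.
- Otherwise $\mu_{l+1}\le k_{l+1}-4\Delta$, and F4 gives $1-G_{l+1}\le\exp(-8\Delta^2/k_{l+1})$.

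Both bounds are at most $\exp(-4m(9/4)^a)$, which implies (12).

**(Part 3: Derivatives.)** The Bernoulli vector defining $X_l$ has Fisher information matrix $(\pi2^l)^2I$ with respect to $(x_i)_{i\notin S}$. For a Euclidean unit vector $v$, Cauchy–Schwarz therefore gives
$$|\partial_vG_l|\le\pi2^l\sqrt{G_l(1-G_l)}. \tag{13}$$
This holds where all parameters lie in $(0,1)$, and hence everywhere by continuity.

Write
$$\Psi=G_0\cdots G_{L_0}-\sum_{l=L_0}^{L-1}H_l,\qquad H_l=G_0\cdots G_l(1-G_{l+1}).$$
The polynomial $H_l$ has coordinate degree less than $2^{l+2}=4M2^a$. By (13) and the product rule, $|\partial_vH_l|\le\pi2^{l+2}\sqrt{H_l}$. For $|\beta|\le\nu_*$ and $\iota\in\{0,1\}$, F1 and (12) give
$$\|\partial_v^\iota D^\beta H_l\|\le(4\pi M2^a)^{|\beta|+\iota}e^{-2m(a+1)}.$$
The same argument bounds the contribution of $G_0\cdots G_{L_0}$ by $(2\pi M)^{|\beta|+\iota}$. Since $\sum_{a\ge0}2^{am}e^{-2m(a+1)}\le1$,
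$$\|\partial_v^\iota D^\beta\Psi\|\le2(4\pi M)^{|\beta|+\iota}. \tag{14}$$

**(Part 4: Volume.)** Let $z_l=2^{l-L}$ for $l\ge L_0$, and $z_l=0$ otherwise. Markov's inequality, with $0^0=1$, gives
$$G_l(x)\le z_l^{-k_l}\prod_{i\notin S}\Big(\frac{1+z_l}2+\frac{1-z_l}2\cos(2^l\pi x_i)\Big).$$
No nonempty signed sum of distinct powers of two vanishes. Hence, in each coordinate, the product over $l$ of the parentheses has mean $\prod_l(1+z_l)/2\le e^2h$. Moreover,
$$\sum_{l\ge L_0}k_l\log(1/z_l)\le2^{11}m\sum_{l=L_0}^L4^{l-L_0}(L-l)\le Cm\bar d=C(d+m).$$
Therefore $\|\Psi\|_{L^2}^2\le\|\Psi\|_{L^1}\le C^{d+m}h^{d-|S|}$.

**(Part 5: Separation.)** Define
$$u_a(t)=\frac1M\sum_{k=M+1}^{2M}\cos\Big(\pi kt-\frac{a\pi}2\Big),\qquad F(x)=\frac{\Psi(x)\prod_{i\in S}u_{\alpha_i}(x_i)}{2(m+1)(4\pi M)^\nu}.$$
By (14) and F1, a derivative $D^\beta$ of the numerator is bounded by $2(4\pi M)^{|\beta|}$ and is $2(m+1)(4\pi M)^{|\beta|+1}$-Lipschitz in $\ell_2$. Thus $\|F\|_{\nu,2}\le1$.

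Since $\|u_a\|_{L^2}^2=1/(2M)$ and $1/M\le wh$, Part 4 gives $\|F\|_{L^2}^2\le C^{d+m}h^{2\nu+d}w^{3m}$. The last factor is absorbed because $w^{2m}=(1+d/m)^m\le e^d$.

Finally, $u_a^{(a)}(0)\ge(\pi M)^a$. For an integer $r$ not divisible by $M$,
$$u_a^{(a)}(0)-u_a^{(a)}(2r/M)=\frac1M\sum_{k=M+1}^{2M}(\pi k)^a\Big(1-\cos\frac{2\pi kr}M\Big)\ge(\pi M)^a.$$
Fix $i\in S$. The $M$ translates of $F$ by $2re_i/M$, $0\le r<M$, thus have $\alpha$-derivatives separated by at least $C^{-m}M^{j-\nu}\ge C^{-m}(wh)^{\nu-j}$. This is the claim, since $\kappa=(\nu-j)/2$ for $p=2$. $\blacksquare$

### Proof of Theorem 6

Apply Lemma 7 with $h=h_n/C_1$, for a large absolute constant $C_1$. We obtain translates $F_1,\dots,F_{\mathcal J}$ with $\mathcal J\ge\max\{16,c/(wh)\}$.

Let $Z$ be a uniform shift, independent of the design, and consider the targets $\psi_0F_l(\cdot-Z)$. Include $Z$ among the observations. Averaging over $Z$, the Kullback–Leibler divergence between any two of these experiments satisfies
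$$\mathrm{KL}\le2\bar n\|F\|_{L^2}^2\le C^{d+m}C_1^{-(2\nu+d)}\Gamma.$$

Let $U=\max\{\log\mathcal J,\log(1/\delta)\}$. We claim that $\Gamma\le C^{d+m}U$. This is clear if $\bar n\le1/\delta$. Otherwise $\Gamma\le2\log\bar n\le2\sqrt{\bar n}$, so $\sqrt{\bar n}\le2h_n^{-(2\nu+d)}$ and
$$\Gamma\le4\log2+4(2\nu+d)\log(1/h).$$
The claim follows from $\log(1/h)\le\log\mathcal J+\log(w/c)$.

Since $2\nu+d\ge(d+m)/2$, we can choose the absolute constant $C_1$ so that $\mathrm{KL}\le U/8$. By F5, every test for $l$ has average error at least $5/8$ if $U=\log\mathcal J$. Otherwise, it has average error at least $\delta^{1/8}/4$ on any two hypotheses. Both numbers exceed $\delta$.

An estimate of $D^\alpha f$ with error below half the separation identifies $l$ by minimum distance. Hence, for some $l$ and some value of $Z$, the error is at least $C^{-m}\bar d^{\,\kappa}\psi_0h_n^{\nu-j}$ with probability greater than $\delta$. $\blacksquare$

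## E Fundamental results

**F1 (Bernstein's inequality for band-limited functions).** If $|\xi\cdot v|\le b$ on the spectrum of $g$, then $\|\partial_vg\|\le\pi b\|g\|$. Summing the Taylor series gives $\|g(\cdot+iv)\|\le e^{\pi b}\|g\|$. Both inequalities also hold in $L^1$.

**F2 (Finite propagation speed).** The distributional Fourier transform of $x\mapsto\cos(\pi t\|x\|_2)$ is supported in the Euclidean ball of radius $|t|$. This follows from the Paley–Wiener–Schwartz theorem.

**F3 (Bernstein's inequality for sums; Boucheron et al., 2013, Theorem 2.10).** Let $X_1,\dots,X_n$ be independent, with $\mathbb E|X_t|^a\le a!\,Vb^{a-2}$ for all integers $a\ge2$. With probability at least $1-2e^{-\ell}$, their average is within $C(\sqrt{V\ell/n}+b\ell/n)$ of its mean.

**F4 (Chernoff bounds).** Let $X$ be a sum of independent Bernoulli variables, with mean $\mu$. Then $\mathbb P(X\le k)\le e^{-(\mu-k)^2/(2\mu)}$ for $0\le k<\mu$, and $\mathbb P(X\ge k)\le e^{-(k-\mu)^2/(2k)}$ for $k>\mu$.

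**F5 (Fano and Bretagnolle–Huber; Tsybakov, 2009, Chapter 2).** If $\mathcal J\ge2$ laws have pairwise divergences at most $\mathrm{KL}$, every test has average error at least $1-(\mathrm{KL}+\log2)/\log\mathcal J$. For two laws, the average error is at least $e^{-\mathrm{KL}}/4$.
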